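# Convolution Framelets with Minimal Pooling: An Exact Reconstruction Criterion and Sharp Arithmetic Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep convolutional framelet theorem of Ye, Han and Cha states that a convolutional encoder–decoder pair has perfect reconstruction (PR) when its pooling matrices and its filters each satisfy a frame condition. These conditions keep every channel at the full signal length $n$. We replace them by a necessary and sufficient condition and ask how short the channels can be when the filters have $d$ taps and the pooling matrices are arbitrary. The answer depends on the divisors of $n$, through
$$\kappa=\max\{rh:\ h\mid n,\ (2r-1)h\le d\}.$$
For every $n$ we construct an expansion with channels of length at most $n/\kappa+4$, which can be made a tight frame when $n$ is large. We prove that this length is optimal up to an additive $O(d^2)$, however many channels are used, for all $d$ when $n$ is a prime power and for all $n$ when $d=3,5,7$. For stable systems it is also optimal whenever $n$ is odd or divisible by $2^{\lfloor\log_2d\rfloor}$. In the remaining cases it is asymptotically optimal within a factor $3/2$. In particular, the best pooling ratio tends to $2^{\lfloor\log_2 d\rfloor}$ along dyadic lengths and to $\lceil d/2\rceil$ along prime lengths, although a dimension count would allow $d$. The same bounds hold with ReLU and biases.

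## 1. Introduction

Encoder–decoder convolutional networks are a standard tool for inverse problems. Their encoders shorten the signal by pooling and compensate by adding channels. Building on the convolution framelets of Yin et al. [2], Ye, Han and Cha [1] interpreted such a layer as a frame expansion. Suppose that $p$ channels of length $n$ are mapped to $q$ channels of length $m$ by filters with $d$ taps. The main theorem of [1] states that the decoder inverts the encoder if the pooling matrices $\Phi,\tilde\Phi\in\mathbb R^{n\times m}$ and the filter matrices $\Psi,\tilde\Psi\in\mathbb R^{pd\times q}$ satisfy
$$\tilde\Phi\Phi^\top=I_n,\qquad \Psi\tilde\Psi^\top=I_{pd}.\tag{1.1}$$
These conditions force $m\ge n$, so the theorem does not cover any layer that reduces the resolution. Three questions remain:

1. Exactly which pooling matrices and filters give PR?
2. How small can $m$ be for a given filter length?
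3. Can additional channels, biases or a ReLU make $m$ smaller?

Later work on framelet networks has mainly provided further sufficient conditions. Han and Ye [3] modified the U-Net to meet the frame condition. Ye and Sung [4] extended (1.1) to rescaled frames and skip connections, still with $\tilde\Phi\Phi^\top$ a multiple of the identity. See [5] for a survey. Puthawala et al. [6] characterized injective ReLU layers, and their size bound constrains the product $mq$.

Classical filter bank theory [7, 8] goes further when pooling is uniform decimation. It gives PR with $m=n/h$ for each divisor $h\le d$ of $n$, but gives no reduction when $n$ has no small divisor. Graph filter banks [9] use different sampling sets in different channels, whereas a framelet layer shares one pooling matrix among all channels. In the opposite direction, counting dimensions gives $m\ge n/d$. We know of no stronger lower bound valid for arbitrary pooling matrices and any number of channels.

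This paper improves both bounds and makes them meet in the cases listed in the abstract. For example, let $d=3$ and let $n$ be the prime $4099$. The bounds just described place the least $m$ between $1367$ and $4099$. Theorem 3.2 places it between $1979$ and $2053$.

The argument starts from the observation that PR confines all aliasing to the points of a plane curve whose coordinates are roots of unity. By a theorem of Beukers and Smyth [10], all but a bounded number of these points satisfy one of a few linear congruences. A pooling matrix of low rank forces a large rectangle of aliased frequency pairs. We show this by a double count related to Rowlinson's star complement argument [12]. Finally, we bound the rectangle by Kemperman's transform [13] in the rational affine group, keeping track of left and right measures as Jing and Tran [14] do.

### 1.1. Notations

Throughout, $2\le d\le n$, and all network parameters are real. We write $e(t)=e^{2\pi\mathrm it}$. The norm $\|\cdot\|$ is the spectral norm, and $^*$ is the conjugate transpose.

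| Notation | Definition |
|---|---|
| $n,\ m$ | channel length before and after pooling |
| $p,\ q$ | numbers of input and output channels |
| $S$ | cyclic shift, $(Sf)[j]=f[j+1]$ |
| $G$ | frequency group $\frac1n\mathbb Z/\mathbb Z$ |
| $u_x$ | Fourier vector $(e(jx)/\sqrt n)_{j=0}^{n-1}$, $x\in G$ |
| $\Psi[j]$ | $p\times q$ matrix of the $j$-th filter taps, $0\le j<d$ |
| $\varepsilon_d$ | $2d^3+22(d-1)^2$ |

## 2. Mathematics of aliasing

This section collects three tools used in the main proofs.

### 2.1. Fourier representation of an encoder–decoder pair

The wrap-around Hankel matrix of $f\in\mathbb R^n$ is $[f,Sf,\dots,S^{d-1}f]$. The encoder and decoder of [1] therefore act on $Z\in\mathbb R^{n\times p}$ and $C\in\mathbb R^{m\times q}$ by
$$\mathcal E(Z)=\Phi^\top\sum_{j=0}^{d-1}S^jZ\,\Psi[j],\qquad 
\mathcal D(C)=\frac1d\sum_{i=0}^{d-1}S^{-i}\tilde\Phi\, C\,\tilde\Psi[i]^\top .$$
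In the notation of [1] these are $\Phi^\top(Z\circledast\overline\Psi)$ and $(\tilde\Phi C)\circledast\nu(\tilde\Psi)$. We call $(\Phi,\tilde\Phi,\Psi,\tilde\Psi)$ a *PR system* if $\mathcal D(\mathcal E(Z))=Z$ for every $Z$.

Define the *alias matrix* and the *filter kernel* by
$$M_{xy}=u_x^*\tilde\Phi\Phi^\top u_y\quad(x,y\in G),\qquad 
K(z,w)=\frac1d\sum_{i,j=0}^{d-1}z^{-i}w^j\,\Psi[j]\tilde\Psi[i]^\top .$$
Then $\operatorname{rank}M\le m$. Extend $\mathcal E$ and $\mathcal D$ complex-linearly. Since $Su_x=e(x)u_x$, for every $v\in\mathbb C^p$ we have
$$u_x^*\,\mathcal D\big(\mathcal E(u_yv^\top)\big)=M_{xy}\,v^\top K(e(x),e(y)).\tag{2.1}$$

Put $k=\frac1p\operatorname{tr}K$. We call the system *regular* if $k(z,z)\ne0$ whenever $|z|=1$. The second condition in (1.1) gives $k(z,z)=1$, so it implies regularity. Proposition 3.3 shows that a mild stability assumption does so as well.

### 2.2. Roots of unity on plane curves

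**Theorem 2.1** ([10]; see also [11, Lemma 2.2]). *Let $g\in\mathbb C[z^{\pm1},w^{\pm1}]$ be nonzero. Suppose that $g$ has no factor $z^aw^b-\omega$ with $(a,b)\neq(0,0)$ and $\omega$ a root of unity. Then the number of zeros of $g$ whose coordinates are both roots of unity is at most $22$ times the area of its Newton polygon.*

### 2.3. Low-rank matrices with nonzero diagonal

**Lemma 2.2.** *Let $B\in\mathbb C^{N\times N}$ have rank $r$ and no zero on its diagonal. There are nonempty index sets $Q\subseteq R$ with $|Q|+|R|\ge 2N/r$ such that $B$ or $B^\top$ has no zero entry in $Q\times R$.*

*Proof.* Let $R_x$ be the support of row $x$, and let $Q_x$ be the set of indices of the rows proportional to row $x$. Then $B$ has no zero in $Q_x\times R_x$. Moreover $Q_x\subseteq R_x$, because $x'\in Q_x$ implies $x'\in R_{x'}=R_x$.

Let $W$ be the maximum of $\sum_{x\in T}|Q_x|$ over linearly independent sets $T$ of rows. Define $W'$ in the same way for columns. After transposing if necessary, assume $W'\le W$. A set $T$ attaining $W$ is a row basis, since all weights are positive. Hence $|T|=r$, and restriction to the coordinates in $T$ is injective on the column space.

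Every column therefore has a nonzero entry in a row of $T$. Let $N_1$ be the number of columns with exactly one such entry. Those whose single entry is in a given row are mutually proportional, and representatives for different rows are linearly independent. Thus $N_1\le W'\le W$. Counting the nonzero entries in the rows of $T$ gives
$$\sum_{x\in T}|R_x|\ \ge\ 2N-N_1\ \ge\ 2N-\sum_{x\in T}|Q_x| .$$
Some $x\in T$ then has $|Q_x|+|R_x|\ge2N/r$. ∎

## 3. Main Contributions: Convolution Framelets with Minimal Pooling

### 3.1. Framelet expansion without the frame conditions

We first replace (1.1) by an exact criterion. It extends the alias cancellation equations of filter bank theory [7] to arbitrary pooling matrices.

**Proposition 3.1 (Exact PR Condition).** *A system has PR if and only if*
$$M_{xy}\,K(e(x),e(y))=\delta_{xy}I_p\qquad\text{for all }x,y\in G.\tag{3.1}$$

*Proof.* The matrices $u_yv^\top$ span $\mathbb C^{n\times p}$, and the $u_x$ form an orthonormal basis. So PR holds exactly when the left side of (2.1) equals $\delta_{xy}v^\top$ for all $x,y,v$. ∎

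Conditions (1.1) give $M=I_n$ and $K(z,z)=I_p$, so the expansion theorem of [1] is a special case. In general, pooling may mix two frequencies whenever the kernel vanishes at that pair. The amount of compression this allows is governed by
$$\kappa=\kappa(n,d)=\max\{rh:\ r,h\in\mathbb Z_{\ge1},\ h\mid n,\ (2r-1)h\le d\}.\tag{3.2}$$
We can now state the main result.

**Theorem 3.2 (Framelet Expansion with Minimal Pooling).** *Let $2\le d\le n$ and $p\ge1$.*

**(a)** *There is a regular PR system with*
$$m\le \frac n\kappa+4,\qquad q\le pd .$$
*If $n$ is large enough in terms of $d$, one can take $\tilde\Phi=\Phi$ and $\tilde\Psi=\Psi$, so that the expansion is a tight frame.*

**(b)** *Every PR system, with any number $q$ of channels, satisfies*
$$m\ge\frac{n-\varepsilon_d}{\kappa}$$
*in each of the following cases:*

- *(i) $n$ is a prime power;*
- *(ii) $d\in\{3,5,7\}$;*
- *(iii) the system is regular, and $n$ is odd or divisible by $2^{\lfloor\log_2d\rfloor}$.*

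**(c)** *Let $h_*$ be the largest divisor of $n$ not exceeding $d/2$. With no further assumption, every PR system satisfies*
$$m\ge\frac{n-\varepsilon_d}{\max\{\kappa,\ (d+h_*)/2\}} .$$

*Proof.* See Appendix B for (a) and Appendix C for (b) and (c). ∎

**Remark 1.** We always have $\lceil d/2\rceil\le\kappa\le d$. Hence the bounds in (a) and (b) differ by $O(d^2)$, and the denominator in (c) is at most $\max\{\kappa,3d/4\}\le3\kappa/2$. Since $\kappa=d$ exactly when $d\mid n$, the counting bound $n/d$ is asymptotically attainable only along multiples of $d$. Some values covered by (b) are as follows.

| Case | $\kappa$ |
|---|---|
| $n$ a power of $2$ | $2^{\lfloor\log_2d\rfloor}$ |
| $n>d$ prime | $\lceil d/2\rceil$ |
| $d=3$ | $3$ if $3\mid n$; otherwise $2$ |
| $d=5$ | the largest of $4,5$ that divides $n$; $3$ if neither does |
| $d=7$ | the largest of $5,6,7$ that divides $n$; $4$ if none does |

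**Remark 2.** When $\kappa\mid n$, the classical splitting of each channel into its $\kappa$ polyphase components gives $m=n/\kappa$ and $q=p\kappa$. For dyadic $n$, part (b) thus shows that arbitrary learned pooling matrices improve on this by at most $O(d^2)$ samples. For other lengths, part (a) can do much better than uniform decimation.

### 3.2. Properties of minimal systems

A PR system that is not regular must be badly conditioned.

**Proposition 3.3 (Stability Implies Regularity).** *A PR system is regular if*
$$\|\tilde\Phi\Phi^\top\|\,\|\Psi\tilde\Psi^\top\|<\frac{n}{\pi(d-1)} .$$

*Proof.* Call the two norms $\alpha$ and $\beta$, and put $f(t)=k(e(t),e(t))$. For $|z|=1$, each diagonal entry of $K(z,z)$ has the form $v^*\Psi\tilde\Psi^\top v$ with $v$ a unit vector. Hence $|f|\le\beta$. As $f$ is a trigonometric polynomial of degree at most $d-1$, Bernstein's inequality gives $|f'|\le2\pi(d-1)\beta$. By (3.1), $|f|\ge1/\alpha$ on $G$. Every $t$ is within $1/(2n)$ of $G$, so $|f(t)|\ge1/\alpha-\pi(d-1)\beta/n>0$. ∎

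For single-channel inputs of prime length, we can also determine the trade-off between $m$ and $q$.

**Proposition 3.4 (Number of Filter Channels).** *Let $n>d$ be prime, let $p=1$, and put $s=\min\{d,q\}$. The least $m$ for which a PR system with $q$ channels exists satisfies*
$$\frac{n-\varepsilon_d}{\lceil s/2\rceil}\le m\le\frac{n}{\lceil s/2\rceil}+4 .$$

*Proof.* See Appendix D. ∎

Thus, at large prime lengths, pooling by an integer factor $r$ requires both $2r-1$ taps and $2r-1$ channels. When $r\mid n$, it requires only $r$ of each.

### 3.3. ReLU nonlinearity

Let $\rho$ be the entrywise ReLU, and consider the layer with biases
$$\mathcal Q(Z)=\mathcal D\Big(\rho\big(\mathcal E(Z)+\Phi^\top1_nb_{enc}^\top\big)\Big)+1_nb_{dec}^\top ,$$
where $1_n$ is the all-ones vector.

**Proposition 3.5 (Minimal Pooling under ReLU).** *If $\mathcal Q$ is the identity, then $(\Phi,\tilde\Phi/2,\Psi,\tilde\Psi)$ is a PR system, so Theorem 3.2(b) and (c) apply. Conversely, every PR system gives a ReLU layer equal to the identity, with the same $m$ and with $2q$ channels.*

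*Proof.* Letting $t\to\infty$ in $\mathcal Q(tZ)/t=Z$ gives $\mathcal D(\rho(\mathcal E(Z)))=Z$. Subtract the same identity for $-Z$. Since $\rho(C)-\rho(-C)=C$, we obtain $\mathcal D(\mathcal E(Z))=2Z$. For the converse, take zero biases and the opposite-phase filters $[\Psi,-\Psi]$ and $[\tilde\Psi,-\tilde\Psi]$ of [1, 16]. ∎

**Remark 3.** PR pairs can be nested as in [1], because an inner pair acts as the identity. This gives multi-layer expansions with shrinking resolution. The lower bounds apply to each layer whose own encoder–decoder pair has PR on all inputs.

## 4. Discussions

### 4.1. Scope of the lower bounds

The bounds concern exact reconstruction of all one-dimensional inputs, with the periodic boundary condition and shared pooling matrix of [1]. They do not cover approximate reconstruction, restricted signal classes, or deep networks that reconstruct only end to end. They are informative when $n$ is large compared with $d^3$. We have not optimized $\varepsilon_d$.

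### 4.2. The remaining cases

We have not proved that $\kappa$ is the optimal ratio for every pair $(n,d)$. Outside Theorem 3.2(b), part (c) is sharp when $2\kappa\ge d+h_*$ and otherwise leaves a factor of at most $3/2$. The corresponding problem for two-dimensional filters is also left open.

## 5. Conclusions

The frame conditions for convolution framelets can be replaced by the exact condition (3.1), which allows pooling to reduce the resolution. A reduction by the factor $\kappa(n,d)$ is asymptotically achievable at every length, even by tight frames. For prime power lengths, and for filters with three, five or seven taps at any length, no choice of pooling matrices, channels, biases or ReLU improves this factor.

## Appendix A. Basic properties of the alias matrix

A *line* is a triple $(a,b,c)$ with coprime integers $a\ne0$, $b\ge1$ and with $c\in G$. Its *slope* is $a/b$. A pair $(x,y)\in G^2$ *lies on* it if $by-ax=c$. Write $\Delta=(1,1,0)$.

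**Lemma A.1.** *For every PR system there are a set $\mathcal L$ of lines and a set $V\subseteq G$ with $|V|\ge n-\varepsilon_d$ such that the following hold.*

1. *$\Delta\in\mathcal L$, and no pair $(x,x)$ with $x\in G$ lies on another line of $\mathcal L$. If the system is regular, all slopes equal $1$.*
2. *If $(a,b,c)\in\mathcal L$, then $(a,b,-c)\in\mathcal L$.*
3. *$\sum_{\mathcal L}|a|\le d$ and $\sum_{\mathcal L}b\le d$.*
4. *If $x,y\in V$ and $M_{xy}\neq0$, then $(x,y)$ lies on a line of $\mathcal L$.*
5. *If $x,y,z\in V$ and $(x,y)$, $(y,z)$, $(x,z)$ lie on lines of $\mathcal L$ with slopes $\lambda_1,\lambda_2,\lambda_3$, then $\lambda_3=\lambda_1\lambda_2$.*

*Proof.* Taking traces in (3.1) gives
$$M_{xy}\,k(e(x),e(y))=\delta_{xy}.\tag{A.1}$$
In particular $k\neq0$. In the ring of Laurent polynomials write
$$k=g\prod_i\big(w^{b_i}z^{-a_i}-e(c_i)\big),$$
where $\gcd(a_i,b_i)=1$, $b_i\ge0$, $c_i\in\mathbb Q/\mathbb Z$, and $g$ satisfies the hypothesis of Theorem 2.1. The Newton polygon of $k$ is the Minkowski sum of those of its factors, and it lies in a square of side $d-1$. Hence $\sum|a_i|\le d-1$ and $\sum b_i\le d-1$. Also, $g(e(x),e(y))=0$ for at most $22(d-1)^2$ pairs $(x,y)\in G^2$.

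A binomial factor with $c_i\notin G$ vanishes at no pair of $G^2$. By (A.1), no factor vanishes at a pair $(x,x)$ with $x\in G$. In particular $a_ib_i\neq0$ when $c_i\in G$. Let $\mathcal L$ consist of $\Delta$ and the triples $(a_i,b_i,c_i)$ with $c_i\in G$. This proves statement 3 and the first part of statement 1. If a line has $a\ne b$, then $(b-a)t\equiv c \pmod 1$ has a real solution $t$, and $k(e(t),e(t))=0$. This proves the second part. Statement 2 holds because $k$ has real coefficients.

Now fix three lines $(a_j,b_j,c_j)\in\mathcal L$, $j=1,2,3$, whose slopes satisfy $\lambda_3\neq\lambda_1\lambda_2$. If $(x,y),(y,z),(x,z)$ lie on them respectively, eliminating $y$ and $z$ gives
$$(a_3b_1b_2-a_1a_2b_3)\,x=b_3(a_2c_1+b_1c_2)-b_1b_2c_3 .$$
The coefficient of $x$ is a nonzero integer, so there are at most $|a_3|b_1b_2+|a_1a_2|b_3$ solutions. By statement 3, the total over all such triples of lines is at most $2d^3$.

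Obtain $V$ from $G$ by deleting all these solutions, together with the first coordinates of the zeros of $g$ in $G^2$. Then $|V|\ge n-\varepsilon_d$. Statement 5 holds by construction, and statement 4 follows from (A.1). ∎

## Appendix B. Proof of Theorem 3.2(a)

Let $h\mid n$ and $d':=(2r-1)h\le d$. We construct a regular PR system with
$$m\le \frac n{rh}+4,\qquad q=pd'.\tag{B.1}$$
Choosing $rh=\kappa$ then proves the first assertion.

*Pooling.* Put $N=n/h\ge2r-1$, and let $\theta$ generate $\frac1N\mathbb Z/\mathbb Z$. Define the homomorphism $\iota:G\to\mathbb Z/N\mathbb Z$ by $hx=\iota(x)\theta$.

Split $\{1,\dots,\lfloor (N-1)/2\rfloor\}$ into as few intervals of size at most $r$ as possible. These intervals, their negatives, $\{0\}$ and, for even $N$, $\{N/2\}$ partition $\mathbb Z/N\mathbb Z$ into $m\le N/r+4$ parts. Set $M_{xy}=1$ if $\iota(x)$ and $\iota(y)$ lie in the same part, and $M_{xy}=0$ otherwise.

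This matrix is positive semidefinite of rank $m$, and $M_{-x,-y}=M_{xy}$. Since $\overline{u_x}=u_{-x}$, the matrix $\sum_{x,y}M_{xy}u_xu_y^*$ is real. It therefore equals $\Phi\Phi^\top$ for some $\Phi\in\mathbb R^{n\times m}$. Take $\tilde\Phi=\Phi$.

*Filters.* The polynomial
$$\gamma(t)=\frac{1+t+\dots+t^{h-1}}h\prod_{0<|j|<r}\frac{t^h-e(j\theta)}{1-e(j\theta)}=\sum_{i=0}^{d'-1}\gamma_it^i$$
has real coefficients, and $\gamma(1)=1$. Let $E$ consist of the first $d'$ columns of $I_d$, and take
$$\Psi=\sqrt d\;I_p\otimes E,\qquad \tilde\Psi=\sqrt d\;I_p\otimes \big(E\operatorname{diag}(\gamma_i)\big).$$
Then $K(z,w)=\gamma(w/z)I_p$, so the system is regular.

Suppose $x\neq y$ and $M_{xy}=1$, and put $t=e(y-x)\ne1$. Then $t^h=e(j\theta)$ for some $|j|<r$. If $j=0$, the first factor of $\gamma(t)$ vanishes. Otherwise the product vanishes. So (3.1) holds, which proves (B.1).

*Tightness.* For $r=1$ all $\gamma_i$ are positive. For $r\ge2$, as $\theta\to1/(2r-1)$ the polynomial $\gamma$ tends to $(1+t+\dots+t^{d'-1})/d'$. Hence all $\gamma_i$ are positive when $\theta$ lies in an interval $J\subset(0,1)$ depending only on $r$ and $h$.

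By inclusion–exclusion, $J$ contains $|J|\varphi(N)+O(2^{\omega(N)})$ reduced fractions with denominator $N$. Here $\varphi$ is Euler's function and $\omega(N)$ is the number of distinct prime factors of $N$. This count is positive for large $N$. Only finitely many pairs $(r,h)$ occur for a given $d$, so for $n$ large in terms of $d$ we can arrange that all $\gamma_i>0$.

Now replace both filter matrices by $\sqrt d\,I_p\otimes(E\operatorname{diag}(\sqrt{\gamma_i}))$. The kernel is unchanged, and $\mathcal D=\mathcal E^*/d$. Hence $\|\mathcal E(Z)\|_F^2=d\|Z\|_F^2$ for all $Z$. ∎

## Appendix C. Proof of Theorem 3.2(b) and (c)

We may assume $n>\varepsilon_d$. Take $\mathcal L$ and $V$ from Lemma A.1. The principal submatrix of $M$ on $V$ has nonzero diagonal and rank at most $m$. Lemma 2.2 gives nonempty sets $Q\subseteq R\subseteq V$ with
$$|Q|+|R|\ge\frac{2(n-\varepsilon_d)}m .\tag{C.1}$$
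The conclusions of Lemma A.1 are preserved if we transpose $M$ and exchange the two coordinates of each line. We may therefore assume that every $(x,y)\in Q\times R$ lies on a line of $\mathcal L$. Fix one such line for each pair, and call its slope $\lambda(x,y)$. It remains to bound $|Q|+|R|$ from above.

**Step 1: lifting to the affine group.** Let $\Gamma$ be the group, under composition, of the invertible affine maps of $\mathbb Q$. Let $\Lambda$ be the subgroup of integer translations. For $E\subseteq\Gamma$ with $\Lambda E=E$, let $\mu(E)$ count the cosets $\Lambda g$ in $E$. For $E\Lambda=E$, let $\mu'(E)$ count the cosets $g\Lambda$ in $E$. Then $\mu$ is invariant under right multiplication and $\mu'$ under left multiplication.

Identify the line $(a,b,c)$ with the set of maps
$$t\mapsto \frac{at+\xi}b,\qquad \xi\equiv c\pmod 1 .$$
Composing on the left with translation by $s$ adds $bs$ to $\xi$, and composing on the right adds $as$. Since $\gcd(a,b)=1$, each line is a single double coset $\Lambda g\Lambda$, with $\mu=b$ and $\mu'=|a|$. The union $\Sigma\subset\Gamma$ of the lines of $\mathcal L$ thus satisfies $\mu(\Sigma),\mu'(\Sigma)\le d$.

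Call a pair $(X,Y)$ of subsets of $\Gamma$ *admissible* if
$$\Lambda X=X,\qquad Y\Lambda=Y,\qquad 1\in X\cap Y,\qquad XY\subseteq\Sigma,$$
and all slopes in $Y$ have absolute value at most $1$. Such sets are contained in $\Sigma$.

We construct an admissible pair from $Q$ and $R$. Fix $x_1\in Q$, and choose $x_0\in Q$ minimizing $|\lambda(x_1,x_0)|$. Lemma A.1(5) gives $\lambda(x_1,x)=\lambda(x_1,x_0)\lambda(x_0,x)$. Hence $|\lambda(x_0,x)|\ge1$ for all $x\in Q$. Represent the elements of $G$ by rationals in $[0,1)$, and put
$$g_y(t)=\lambda(x_0,y)(t-x_0)+y\qquad(y\in R).$$
Then $g_{x_0}=1$. For $(x,y)\in Q\times R$, the map $g_yg_x^{-1}$ sends $x$ to $y$, and its slope is $\lambda(x,y)$ by Lemma A.1(5). It therefore belongs to the chosen line through $(x,y)$. It follows that
$$X=\bigcup_{y\in R}\Lambda g_y,\qquad Y=\bigcup_{x\in Q}g_x^{-1}\Lambda$$
form an admissible pair. The values $g_y(x_0)=y$ are distinct modulo $1$, so $\mu(X)=|R|$ and $\mu'(Y)=|Q|$.

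**Step 2: Kemperman's transform.** Now choose an admissible pair $(X,Y)$ maximizing $\mu(X)+\mu'(Y)$ and, subject to that, maximizing $\mu(X)$. For $g\in X\cap Y$, both pairs
$$(X\cup Xg,\ Y\cap g^{-1}Y),\qquad (X\cap Xg^{-1},\ Y\cup gY)$$
are admissible. By the invariance of $\mu$ and $\mu'$, their values of $\mu+\mu'$ add up to $2(\mu(X)+\mu'(Y))$. Both therefore attain the maximum. The choice of $\mu(X)$ gives $Xg\subseteq X$, and counting cosets gives $Xg=X$.

Let $H$ be the group generated by $X\cap Y$. It contains $\Lambda$ and satisfies $XH=X$, so $H\subseteq X\subseteq\Sigma$. Its slopes form a finite subgroup of $\mathbb Q^\times$ and hence lie in $\{\pm1\}$. Thus $(X,HY)$ is admissible, and maximality gives $HY=Y$. Consequently $H=X\cap Y$, and $X$, $Y$, $H$ are unions of lines of $\mathcal L$. Put
$$h=[H:\Lambda],\qquad D=\mu(X\cup Y),$$
so that $h\le D\le d$. The lines of $Y$ have $|a|\le b$, whence $\mu'(Y)\le\mu(Y)$. Therefore
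$$|Q|+|R|\le\mu(X)+\mu(Y)=D+h .\tag{C.2}$$

**Step 3: proof of (c).** The elements of $H$ have the form $t\mapsto\pm t+\xi$ with $\xi\in\frac1n\mathbb Z$. So $H/\Lambda$ is a group of order $h$ acting on $G$. The action is free by Lemma A.1(1). Hence $h\mid n$.

Since $XH=X$ and $HY=Y$, both $\mu'(X)$ and $\mu(Y)$ are multiples of $h$, and both are at most $d$. If $h>d/2$, this forces $X=Y=H$, so $D+h=2h\le2\kappa$. Otherwise $D+h\le d+h_*$. Together with (C.1) and (C.2), this proves (c).

To prove (b), it suffices to show that $D+h\le2\kappa$ in each of the three cases.

**Step 4: cases (i) and (iii).** The translations in $H$ are those by $\frac1{h_0}\mathbb Z$, where $h\in\{h_0,2h_0\}$. Consider the condition
$$\gcd(ab,h_0)=1\quad\text{for every }(a,b,c)\in\mathcal L .\tag{C.3}$$
It holds for regular systems, where $a=b=1$. It also holds when $n$ is a power of a prime $\ell$. Indeed, for a line other than $\Delta$ the equation $(b-a)x=c$ has no solution in $G$. Hence $\ell\mid b-a$, and coprimality gives $\ell\nmid ab$. Moreover, a prime power $n\ge d$ is odd or divisible by $2^{\lfloor\log_2d\rfloor}$. Both cases thus follow from the next claim.

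*Claim. If (C.3) holds, then $h\mid D$. If in addition $n$ is odd or divisible by $2^{\lfloor\log_2d\rfloor}$, then $D+h\le2\kappa$.*

Call a set of lines $\{(a,b,c+i/h_0):0\le i<h_0\}$ a *bundle*. It has $\mu=bh_0$. By (C.3), composing a line on either side with the translations in $H$ produces its whole bundle. So $X$ and $Y$ are unions of bundles.

If $h=2h_0$, right multiplication by an element of $H$ of slope $-1$ exchanges the positive-slope and negative-slope parts of $X$, and it preserves $\mu$. So $h\mid\mu(X)$ whether $h=h_0$ or $h=2h_0$. Since also $h\mid\mu(Y)$, (C.2) gives $h\mid D$.

Suppose that $2^{\lfloor\log_2d\rfloor}\mid n$. Write $D=(2r-1)h'$ with $h'=2^sh$. The odd part of $h'$ divides $h$, and its $2$-part is at most $d$. Hence $h'\mid n$. As $(2r-1)h'\le d$, we obtain $D+h\le2rh'\le2\kappa$.

Suppose instead that $n$ is odd, so that $h=h_0$. By Lemma A.1(2), the map $c\mapsto-c$ permutes the bundles contained in $\mathcal L$ and preserves their measures. A fixed bundle has $2c\in\frac1h\mathbb Z/\mathbb Z$. Since $G$ has odd order, that bundle contains a line with $c=0$, which must be $\Delta$ by Lemma A.1(1). Thus $H$ is the only fixed bundle.

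The total measure of the bundles contained in $\mathcal L$ is therefore an odd multiple $(2r-1)h$ of $h$, and $D\le(2r-1)h\le d$. Again $D+h\le2rh\le2\kappa$. This proves the claim.

**Step 5: case (ii).** Let $d\in\{3,5,7\}$. Then $2\kappa\ge d+1$, which settles $h=1$. Step 3 settles $h>d/2$. There remain $h=2$, and $h=3$ with $d=7$.

Let $h=2$. It is enough to show $D\neq d$. If $h_0=1$, the claim shows that $D$ is even. So suppose that $h_0=2$ and $D=d$. Then $X\cup Y=\Sigma$, and $\mu(X)=D+2-\mu(Y)$ is odd. We count the lines with even $a$. All of them have odd $b$, and none lies in $H$.

- The lines of $X$ with odd $a$ are paired by $c\mapsto c+\frac12$, because $XH=X$. As $\mu(X)$ is odd, $X$ contains an odd number of lines with even $a$.
- The lines of $Y$ with even $a$ are paired by $c\mapsto c+\frac12$, because $b$ is odd and $HY=Y$.

So $\mathcal L$ contains an odd number of lines with even $a$. By Lemma A.1(2), one of them has $c=-c$. Since $b-a$ is odd, the pair $(c,c)$ lies on it. This contradicts Lemma A.1(1).

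Finally, let $h=3$ and $d=7$. If $n$ is even, then $6\mid n$ and $D+h\le10<2\kappa$. If $n$ is odd, the lines outside $H$ occur in distinct pairs $(a,b,\pm c)$. As $H$ consists of three lines, Lemma A.1(3) gives $|a|,b\le2$. Thus (C.3) holds, and the claim applies. ∎

## Appendix D. Proof of Proposition 3.4

The upper bound is (B.1) with $h=1$ and $r=\lceil s/2\rceil$, after adding zero channels if necessary.

For the lower bound, assume $n>\varepsilon_d$, and take $\mathcal L$ as constructed in Appendix A. Every line has $|b-a|\le2d<n$. Since $n$ is prime, Lemma A.1(1) forces $a=b=1$. Thus the polynomial $P=z^{d-1}k(z,w)$ has $|\mathcal L|-1$ distinct factors $w-e(c)z$ with $c\in G$. These factors also divide the homogeneous part $P_0$ of $P$ of highest degree.

Let $P_0$ have $t$ monomials. Their exponents select a nonsingular triangular $t\times t$ submatrix of the coefficient matrix of $P$. That coefficient matrix is $\Psi\tilde\Psi^\top/d$ with its columns reversed, so $t\le q$.

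Chebotarev's theorem states that every square submatrix of $(e(ij/n))_{i,j=0}^{n-1}$ is nonsingular when $n$ is prime; see [15]. Hence $P_0(1,w)$, which has $t$ terms and degree less than $n$, vanishes at no more than $t-1$ of the $n$-th roots of unity. It follows that $|\mathcal L|\le t\le q$. By Lemma A.1(3), we then have $|\mathcal L|\le s$.

By Lemma A.1(1) and (2), $|\mathcal L|$ is odd. In Appendix C we have $h=1$, since $h\mid n$ and $h\le d<n$. So (C.1) and (C.2) give
$$\frac{2(n-\varepsilon_d)}m\le|\mathcal L|+1\le2\lceil s/2\rceil .\qquad\blacksquare$$
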